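# A Chebyshev Inequality with Estimated Mean and Kronecker Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean and covariance of a $d$-dimensional distribution are estimated from $N$ samples, the Chebyshev bound $d/\lambda^2$ acquires an extra term $d/N$. We consider $p\times q$ matrix data, so that $d=pq$, and replace the empirical covariance by its usual Kronecker product fit. For arbitrary exchangeable samples, on the event that this fit exists and is unique, we show that the extra term falls to at most a large absolute constant times $(p+q)\log(p+q)/N$. The true covariance need not be a Kronecker product, or even exist. For $N\ge20\max\{p,q\}$ this term is optimal up to the logarithm and the constant, and as $\lambda\to\infty$ the worst-case probability has exact order $(p+q)/N$.

## 1 Introduction

A random vector in $\mathbb R^d$ lies at Mahalanobis distance $\lambda$ or more from its mean with probability at most $d/\lambda^2$ (Chen, 2007). In applications the two moments behind this distance must be estimated. Saw, Yang and Mo (1984) bounded the cost of doing so for $d=1$, and Stellato, Van Parys and Goulart (2017) did so for every $d$. If $\mu_N$ and $\Sigma_N$ are the empirical mean and unbiased empirical covariance of the first $N$ among $N+1$ i.i.d. samples, and $\Sigma_N$ is nonsingular, their result gives
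$$
\mathbb P\Big((\xi^{(N+1)}-\mu_N)^\top\Sigma_N^{-1}(\xi^{(N+1)}-\mu_N)\ge\lambda^2\Big)\le\frac{d\,(N^2-1)}{N^2\lambda^2}+\frac dN. \tag{1}
$$

The dimension enters (1) twice. Its first occurrence is inherited from the classical inequality. The second is the price of estimation, and no choice of $\lambda$ reduces it. For observations that are $p\times q$ matrices, it makes the bound empty unless $N>pq$.

For such data it is common to fit a covariance of the form $V\otimes U$, with one factor for the rows and one for the columns (Dutilleul, 1999). The fit is meaningful even if the true covariance has no such form (Hoff, McCormack and Zhang, 2023), and Mahalanobis distances based on Kronecker covariances are used to detect outliers (Mayrhofer, Radojičić and Filzmoser, 2025). Does (1) have a counterpart for this estimate, and if so, what replaces the second $d$? Counting parameters suggests no gain, since the model has $p(p+1)/2+q(q+1)/2-1\ge pq$ of them.

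The existing theory does not appear to answer this question. Drton, Kuriki and Hoff (2021) and Derksen and Makam (2021) study when the fit exists for generic data. The finite-sample error bounds of Franks et al. (2021) and He and Cheng (2026) concern Gaussian data with a Kronecker covariance, and the asymptotics of Virta and Matsuda (2026) concern elliptical data. The perturbation bounds of Soh and Chandrasekaran (2019) and Kwok, Lau and Ramachandran (2021), for the equivalent problem of operator scaling, require near-uniformity or a spectral gap. Conformal prediction (Vovk, Gammerman and Shafer, 2005) needs only exchangeability, but it calibrates a threshold from the data and does not bound the tail at a prescribed $\lambda$.

We prove that, on the event that the fit exists and is unique, (1) holds with its first term unchanged and with the second $d$ replaced by $O((p+q)\log(p+q))$. We also show that order $p+q$ is necessary.

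The exchangeability argument is that of Saw et al. and Stellato et al. Their proofs rest on a closed formula for the effect of deleting one sample, which is not available here. We show instead, with no conditioning assumption, that deleting a sample can appreciably increase its own distance for only $O((p+q)\log(p+q))$ of the samples.

## 2 Main Results

Throughout, $p,q\ge1$ and logarithms are natural. Let $\mathcal K$ be the set of matrices $K=V\otimes U$ with $U\in\mathbb R^{p\times p}$ and $V\in\mathbb R^{q\times q}$ positive definite. For $Z\in\mathbb R^{p\times q}$ write
$$
\|Z\|_K^2=\operatorname{vec}(Z)^\top K^{-1}\operatorname{vec}(Z)=\operatorname{tr}(U^{-1}ZV^{-1}Z^\top).
$$

**Definition 2.1.** A positive semidefinite $pq\times pq$ matrix $S$ is *regular* if
$$
\ell_S(K)=\operatorname{tr}(SK^{-1})+\log\det K
$$
has exactly one minimizer in $\mathcal K$. Given $\xi^{(1)},\dots,\xi^{(N+1)}\in\mathbb R^{p\times q}$ with $N\ge2$, let
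$$
\mu_N=\frac1N\sum_{i=1}^N\xi^{(i)},\qquad
\Sigma_N=\frac1{N-1}\sum_{i=1}^N\operatorname{vec}(\xi^{(i)}-\mu_N)\operatorname{vec}(\xi^{(i)}-\mu_N)^\top .
$$
If $\Sigma_N$ is regular, the minimizer $K_N=V_N\otimes U_N$ of $\ell_{\Sigma_N}$ is the *empirical Kronecker covariance*, and we set
$$
D_N=\|\xi^{(N+1)}-\mu_N\|_{K_N}.
$$

Thus $K_N$ is the matrix normal maximum likelihood estimate multiplied by $N/(N-1)$. For $q=1$, regular means nonsingular and $D_N$ is the distance in (1).

**Theorem 2.1.** *Let $N\ge2$, and let $\xi^{(1)},\dots,\xi^{(N+1)}$ be i.i.d., or merely exchangeable, random $p\times q$ matrices. For every $\lambda>0$,*
$$
\mathbb P\big(\Sigma_N\text{ is regular and }D_N\ge\lambda\big)\le\frac{pq\,(N^2-1)}{N^2\lambda^2}+\frac{8000\,(p+q)\log(p+q)}{N}. \tag{2}
$$

**Remark.** Derksen and Makam (2021, Theorem 1.2) prove that if $m>p/q+q/p$, then $\sum_{i=1}^m\operatorname{vec}(Y_i)\operatorname{vec}(Y_i)^\top$ is regular for Lebesgue almost all $Y_1,\dots,Y_m\in\mathbb R^{p\times q}$. Centering uses up one sample. Hence $\Sigma_N$ is almost surely regular if the samples have a joint density and $N-1>p/q+q/p$. For square matrices, $N\ge4$ suffices.

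The constant in (2) has not been optimized. As it stands, the second term is numerically smaller than $pq/N$ only for very large matrices.

The next theorem shows how close the two terms are to being best possible. Let $\Pi(N,\lambda)$ be the supremum of the left side of (2) over all i.i.d. sampling distributions.

**Theorem 2.2.**

(i) *For every $\lambda>0$, $\ \Pi(N,\lambda)\to\min\{1,pq/\lambda^2\}$ as $N\to\infty$.*

(ii) *For every $\lambda>0$ and $N\ge20\max\{p,q\}$,*
$$
\frac{p+q}{10N}\le\Pi(N,\lambda)\le\frac{24(p+q)}{N}+\frac{2^{p+q-1}pq}{\lambda^2}.
$$
*For these $N$, the limit of $\Pi(N,\lambda)$ as $\lambda\to\infty$ therefore has exact order $(p+q)/N$.*

## 3 Proof of the Main Results

Put $n=p+q$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $[X,Y]=XY-YX$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

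The proofs use three lemmas. The first is a standard consequence of geodesic convexity (Wiesel, 2012).

**Lemma 3.1.** *A positive semidefinite $S$ is regular if and only if $\ell_S$ has compact sublevel sets in $\mathcal K$. If $S$ is regular and $S'\succeq cS$ for some $c>0$, then $S'$ is regular.*

*Proof.* Fix $K_0\in\mathcal K$. Every element of $\mathcal K$ has the form
$$
K(t)=K_0^{1/2}\exp(tH)K_0^{1/2},
$$
where $t\ge0$ and $H=\beta\otimes I+I\otimes\alpha$ is symmetric with $\|H\|_F=1$. Each such curve stays in $\mathcal K$ and leaves every compact subset of it. Along the curve, $\ell_S$ is an affine function plus a nonnegative combination of exponentials, so it is convex and analytic.

Suppose $K_0$ is the unique minimizer. Compactness of the set of directions $H$ and convexity give $\gamma>0$ with $\ell_S(K(t))\ge\ell_S(K_0)+\gamma t$ for all $H$ and $t\ge1$. So the sublevel sets are compact.

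Conversely, compact sublevel sets give a minimizer. Two minimizers would make $\ell_S$ constant on a segment of one of the curves, hence on the whole curve, contradicting compactness.

The last assertion follows because $\ell_{S'}(K)\ge\ell_{cS}(K)=\ell_S(K/c)+pq\log c$. ∎

The second lemma is modelled on the theorem of Foster (1949). In a connected electrical network on $n$ nodes, the largest shares of the energy that the individual edges can carry add up to $n-1$. Here the potentials are matrices, and a dimension count gives only order $n^2$.

The proof uses the Choi matrix of a quantum heat semigroup (Choi, 1975; Lindblad, 1976) and the known formula for its entropy production (see Carlen and Maas, 2017). For classical networks, entropy has been used to bound gradients by Benjamini et al. (2015) and electrical flows by Gurel-Gurevich, Nachmias and Sachdeva (2026).

**Lemma 3.2.** *Let $A_1,\dots,A_M\in\mathbb R^{p\times q}$. For symmetric $\alpha\in\mathbb R^{p\times p}$ and $\beta\in\mathbb R^{q\times q}$ put*
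$$
Q(\alpha,\beta)=\sum_k\|A_k\beta-\alpha A_k\|_F^2.
$$
*Let $\kappa_j$ and $\theta_j$ be the least nonnegative constants such that, for all such $\alpha$ and $\beta$,*
$$
\|A_j\beta-\alpha A_j\|_*^2\le\kappa_j\,Q(\alpha,\beta),\qquad
\|A_j\beta-\alpha A_j\|_F^2\le\theta_j\,Q(\alpha,\beta).
$$
*Then $\sum_j\kappa_j\le2n\log n$ and $\sum_j\theta_j\le8n$.*

*Proof.* **Step 1: reduction to a semigroup.** Define
$$
H_j=\begin{pmatrix}0&A_j\\A_j^\top&0\end{pmatrix},\qquad
u=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},\qquad
\mathcal LZ=\sum_j[H_j,[H_j,Z]]\quad(Z\in\mathbb R^{n\times n}).
$$
Each map $Z\mapsto[H_j,Z]$ is self-adjoint. So $\mathcal L$ is positive semidefinite, and its kernel consists of the matrices commuting with every $H_j$. Moreover,
$$
\|[H_j,u]\|_*=2\|A_j\beta-\alpha A_j\|_*,\qquad
\|[H_j,u]\|_F^2=2\|A_j\beta-\alpha A_j\|_F^2,\qquad
\langle u,\mathcal Lu\rangle=2Q(\alpha,\beta). \tag{3}
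$$
Let $\Phi_t=\exp(-t\mathcal L)$. The spectral theorem gives
$$
[H_j,u]=2\int_0^\infty[H_j,\Phi_t(\Phi_t\mathcal Lu)]\,dt,\qquad
\int_0^\infty\|\Phi_t\mathcal Lu\|_F^2\,dt=Q(\alpha,\beta).
$$
Suppose that a norm $\|\cdot\|$ satisfies $\|[H_j,\Phi_tW]\|^2\le\gamma_j(t)\|W\|_F^2$ for all $W$ and $t$. Then Cauchy–Schwarz yields
$$
\|[H_j,u]\|^2\le4\,Q(\alpha,\beta)\int_0^\infty\gamma_j(t)\,dt. \tag{4}
$$

**Step 2: the Choi matrix.** With $E_{ab}$ the $n\times n$ matrix units, let
$$
J_t=\sum_{a,b}\Phi_t(E_{ab})\otimes E_{ab},\qquad\hat H_j=H_j\otimes I.
$$
The matrix $J_0$ is positive semidefinite of rank one, with nonzero eigenvalue $n$. With $R=\sum_j\hat H_j^2$,
$$
\dot J_t=-\sum_j[\hat H_j,[\hat H_j,J_t]]=2\sum_j\hat H_jJ_t\hat H_j-(RJ_t+J_tR).
$$
The flow of the first term preserves positive semidefiniteness, by its power series. So does the flow $J\mapsto e^{-tR}Je^{-tR}$ of the second. The Lie product formula therefore gives $J_t\succeq0$.

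By definition, $\langle Z\otimes W,J_t\rangle=\langle Z,\Phi_tW\rangle$. Since $\Phi_t$ is self-adjoint and fixes $I$,
$$
\langle Z\otimes I,J_t\rangle=\operatorname{tr}Z,\qquad
\langle I\otimes W,J_t\rangle=\operatorname{tr}W,\qquad
\operatorname{tr}J_t=n. \tag{5}
$$
Also, $C_j=[\hat H_j,J_t]$ satisfies $\langle Z\otimes W,C_j\rangle=\langle Z,[H_j,\Phi_tW]\rangle$.

Fix $\varepsilon>0$ and a smooth function $\varphi$ on $(0,\infty)$ with $\varphi''>0$. Work in an orthonormal eigenbasis of $G_t=J_t+\varepsilon I$, with eigenvalues $g_r$. Put
$$
\omega_{rs}=\frac{\varphi'(g_r)-\varphi'(g_s)}{g_r-g_s},\qquad
\mathcal I_j(t)=\sum_{r,s}\omega_{rs}(C_j)_{rs}^2,
$$
where $\omega_{rs}=\varphi''(g_r)$ if $g_r=g_s$. Then
$$
-\frac d{dt}\operatorname{tr}\varphi(G_t)=\sum_j\big\langle[\hat H_j,\varphi'(G_t)],[\hat H_j,G_t]\big\rangle=\sum_j\mathcal I_j(t). \tag{6}
$$
For $T=Z\otimes W$, Cauchy–Schwarz gives
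$$
\langle Z,[H_j,\Phi_tW]\rangle^2\le\mathcal I_j(t)\sum_{r,s}T_{rs}^2/\omega_{rs}. \tag{7}
$$

**Step 3: the nuclear norm.** Take $\varphi(x)=x\log x$. Then $1/\omega_{rs}$ is the logarithmic mean of $g_r$ and $g_s$, which is at most their arithmetic mean. If $\|Z\|_{\rm op}\le1$, the sum in (7) is therefore at most
$$
\tfrac12\langle G_t,TT^\top+T^\top T\rangle\le\tfrac12\langle G_t,I\otimes(WW^\top+W^\top W)\rangle=(1+n\varepsilon)\|W\|_F^2,
$$
by (5). By duality, (4) applies to the nuclear norm with $\gamma_j=(1+n\varepsilon)\mathcal I_j$. With (3), this gives $\kappa_j\le(1+n\varepsilon)\int_0^\infty\mathcal I_j\,dt$.

Jensen's inequality gives $\operatorname{tr}\varphi(G_t)\ge n^2\varphi(1/n+\varepsilon)$. Integrating (6), we obtain
$$
\sum_j\kappa_j\le(1+n\varepsilon)\big[\varphi(n+\varepsilon)+(n^2-1)\varphi(\varepsilon)-n^2\varphi(1/n+\varepsilon)\big].
$$
The right side tends to $2n\log n$ as $\varepsilon\to0$.

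**Step 4: the Frobenius norm.** Take $\varphi(x)=-\log x$ and $\varepsilon=1$. Now $1/\omega_{rs}=g_rg_s$, and the sum in (7) equals
$$
\|T\|_F^2+\langle J_t,TT^\top\rangle+\langle J_t,T^\top T\rangle+\|J_t^{1/2}TJ_t^{1/2}\|_F^2 .
$$
Each term is at most $\|Z\|_F^2\|W\|_F^2$. For the middle two this follows as in Step 3. For the last, (5) gives
$$
\|J_t^{1/2}TJ_t^{1/2}\|_F\le\|J_t^{1/2}(Z\otimes I)\|_F\,\|(I\otimes W)J_t^{1/2}\|_F=\|Z\|_F\|W\|_F .
$$
So (4) applies to the Frobenius norm with $\gamma_j=4\mathcal I_j$, and (3) gives $\theta_j\le8\int_0^\infty\mathcal I_j\,dt$. Since $0\le\log\det(I+J_t)\le\operatorname{tr}J_t=n$, integrating (6) gives $\sum_j\theta_j\le8n$. ∎

The third lemma converts these quadratic estimates into a bound on the effect of deleting a sample. In its application, $h$ and $h'$ will be proportional to the squared distance of that sample before and after deletion.

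**Lemma 3.3.** *Index the entries of $p\times q$ arrays by $e=(a,b)$. Let $B\in\mathbb R^{p\times q}$, $w_e=B_e^2$ and $c_e\ge w_e$. Let $x\in\mathbb R^p$, $y\in\mathbb R^q$ and $\delta_e=y_b-x_a$. Suppose that the arrays $(c_e)$ and $((c_e-w_e)\exp\delta_e)$ have the same row sums and the same column sums. Put*
$$
h=\sum_ew_e,\qquad h'=\sum_ew_e\exp\delta_e.
$$
*For $f:\mathbb R\to\mathbb R$ write*
$$
\nabla_ef=f(y_b)-f(x_a),\qquad B_f=(B_e\nabla_ef)_e,\qquad Q(f)=\sum_ec_e(\nabla_ef)^2 .
$$

(a) *If $\kappa\ge0$ and $\|B_f\|_*^2\le\kappa Q(f)$ for all $f$, then $(1-4000\kappa)h'\le h$.*

(b) *If $\|B_f\|_F^2\le Q(f)/3$ for all $f$, then $h'\le2^{n-1}h$.*

*Proof.* We may assume $h>0$. Call the numbers $x_a$ and $y_b$ *levels*. Let $\Delta_e$ be the open interval between $x_a$ and $y_b$, and define the step function
$$
\psi(s)=\sum_{e:\,s\in\Delta_e}w_e\le h.
$$
The hypothesis on row and column sums says that, for every $f$,
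$$
\sum_e(c_e-w_e)(\exp\delta_e-1)\nabla_ef=\sum_ew_e\nabla_ef .
$$
Take $f=\mathbf 1_{(s,\infty)}$, where $s$ is not a level. Then $\nabla_ef$ is the sign of $\delta_e$ if $s\in\Delta_e$, and is zero otherwise. Since $|\exp\delta-1|\ge1-\exp(-|\delta|)$, we get
$$
\sum_{e:\,s\in\Delta_e}(c_e-w_e)\big(1-\exp(-|\delta_e|)\big)\le\psi(s). \tag{8}
$$
As $1-\exp(-z)\ge\frac12\min\{1,z\}$ for $z\ge0$, it follows that
$$
\sum_{e:\,s\in\Delta_e}c_e\min\{1,|\delta_e|\}\le3\psi(s). \tag{9}
$$

**Part (b).** Applied to the same $f$, the hypothesis gives $\sum_{e:\,s\in\Delta_e}(c_e-w_e)\ge2\psi(s)$. Suppose that $\psi(s)>0$ and that $s$ lies in a gap of length $z$ between consecutive levels. Then (8) gives $1-\exp(-z)\le\frac12$, so $z\le\log2$. An entry with $w_e>0$ spans at most $n-1$ gaps, and $\psi>0$ on each of them. Hence $\exp\delta_e\le2^{n-1}$, which proves (b).

**Part (a).** It suffices to treat $0<\kappa<1/4000$. Write $|\cdot|$ for Lebesgue measure. The main task is to prove that
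$$
\big|\{s:\psi(s)\ge2^{-k}h\}\big|\le500\,\kappa\,(k+1)\qquad(k=0,1,2,\dots). \tag{10}
$$
Fix $k$, call the set on the left $E$, and suppose $L=|E|>0$. Let $\nu$ be the measure with density $1/\psi$ on $E$ and $0$ elsewhere, and put $\nu_e=\nu(\Delta_e)$. Then
$$
\sum_ew_e\nu_e=L,\qquad\nu_e\le2^kL/h. \tag{11}
$$
Partition $\mathbb R$ into $\lceil L\rceil$ intervals, called *cells*, each meeting $E$ in Lebesgue measure at most $1$.

**Step 1: an estimate for disjoint windows.** For an interval $T$ contained in a cell, let $f_T(s)=\nu(T\cap(-\infty,s])$. By Cauchy–Schwarz,
$$
(\nabla_ef_T)^2=\nu(T\cap\Delta_e)^2\le\min\{1,|\delta_e|\}\int_{T\cap\Delta_e\cap E}\psi(s)^{-2}\,ds.
$$
So (9) gives $Q(f_T)\le3\nu(T)$.

For an interval $W\supseteq T$ define
$$
m(T,W)=\sum_{e:\ x_a,y_b\in W}w_e\,\nu(T\cap\Delta_e)^2 .
$$
Let $W_i$ be finitely many pairwise disjoint intervals. Let $T_i\subseteq W_i$ be intervals, each contained in a cell, with $\nu(T_i)>0$. We claim that
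$$
\Lambda:=\sum_i\frac{m(T_i,W_i)}{\nu(T_i)}\le3\kappa. \tag{12}
$$

Consider
$$
f=\sum_i\pm\frac{m(T_i,W_i)^{1/2}}{\nu(T_i)}f_{T_i}.
$$
The average of $Q(f)$ over all choices of signs is at most $3\Lambda$. Fix signs for which $Q(f)\le3\Lambda$.

Now look at the block of $B_f$ whose rows have $x_a\in W_i$ and whose columns have $y_b\in W_i$. For $l\ne i$ the function $f_{T_l}$ is constant on $W_i$, so this block has Frobenius norm $m(T_i,W_i)/\nu(T_i)$. Distinct blocks share no row and no column. Normalizing each nonzero block in Frobenius norm, and putting zeros elsewhere, thus gives a matrix of operator norm at most $1$. Pairing this matrix with $B_f$ shows that $\|B_f\|_*\ge\Lambda$. Hence $\Lambda^2\le3\kappa\Lambda$, which proves (12).

**Step 2: entries that cover whole cells.** Call $e$ *long* if the cells contained in $\Delta_e$ have total $\nu$-measure at least $\nu_e/3$. For a cell $C$ with $\nu(C)>0$, applying (12) to the single pair $(C,\mathbb R)$ gives
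$$
\sum_{e:\,C\subseteq\Delta_e}w_e\nu(C)\le3\kappa.
$$
Summing over cells,
$$
\sum_{e\text{ long}}w_e\nu_e\le9\kappa(L+1). \tag{13}
$$

**Step 3: the other entries.** At most two cells meet $\Delta_e$ without being contained in it. So if $e$ is not long, some cell $C$ has $\nu(C\cap\Delta_e)\ge\nu_e/3$.

Fix $r>0$ and consider the intervals
$$
W_i=\{s:\ 2ir\le\nu((-\infty,s])<2ir+4r\},\qquad i=0,1,2,\dots
$$
They satisfy $\nu(W_i)\le4r$. Those with even $i$ are pairwise disjoint, as are those with odd $i$. Discard those of $\nu$-measure zero, which leaves finitely many. Among the sets $T=C\cap W_i$ with $C$ a cell and $\nu(T)>0$, let $T_i$ maximize $m(T,W_i)/\nu(T)$. Two applications of (12) give
$$
\sum_i\sum_Cm(C\cap W_i,W_i)\le4r\sum_i\frac{m(T_i,W_i)}{\nu(T_i)}\le24\,r\kappa .
$$
An entry with $r<\nu_e\le2r$ has both of its levels in some $W_i$. If it is not long, it contributes at least $w_e\nu_e^2/9\ge r\,w_e\nu_e/9$ to the left side. Therefore
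$$
\sum_{e\text{ not long},\ r<\nu_e\le2r}w_e\nu_e\le216\,\kappa. \tag{14}
$$

Entries with $\nu_e\le L/(2h)$ contribute at most $L/2$ to the sum in (11). All others are covered by (13), or by (14) with $r=2^{l-1}L/h$ for $l=0,\dots,k$. Thus
$$
L/2\le9\kappa(L+1)+216\kappa(k+1).
$$
Since $9\kappa\le0.05$, we get $0.45L\le225\kappa(k+1)$. This is (10).

**Step 4: integration.** Put $\sigma=500\kappa\le1/8$, and let $\psi^*$ be the nonincreasing rearrangement of $\psi$ on $(0,\infty)$. By (10) and $\psi\le h$,
$$
\psi^*(z)\le4h\,2^{-z/\sigma}.
$$
Sorting the steps of $\psi$ gives a measure-preserving map $\pi$ from $\{\psi>0\}$ to an interval starting at $0$, with $\psi=\psi^*\circ\pi$ almost everywhere. If $w_e>0$, then $\Delta_e\subseteq\{\psi>0\}$ and
$$
\int_{\Delta_e}\exp\pi(s)\,ds\ge\int_0^{|\delta_e|}\exp z\,dz\ge\exp\delta_e-1 .
$$
Multiplying by $w_e$ and summing,
$$
h'-h\le\int_0^\infty\psi^*(z)\exp z\,dz\le\frac{4h\sigma}{\log2-\sigma}\le8h\sigma=4000\,\kappa h .
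$$
This implies (a). ∎

### Proof of Theorem 2.1

Let $M=N+1$, and first regard the $M$ samples as fixed. Let $\mu_{-j}$ and $\Sigma_{-j}$ be the mean and unbiased covariance of all samples but the $j$th. When $\Sigma_{-j}$ is regular, let $K_{-j}$ be the corresponding minimizer and put $D_{-j}=\|\xi^{(j)}-\mu_{-j}\|_{K_{-j}}$. Call $j$ *outlying* if $\Sigma_{-j}$ is regular and $D_{-j}\ge\lambda$.

By exchangeability, the probability in (2) is the expected number of outlying indices divided by $M$. We bound this number for every data set, and may assume that it is not zero.

Let $\bar\mu$ be the mean of all $M$ samples, and set
$$
A_k=\frac{\xi^{(k)}-\bar\mu}{\sqrt{N-1}},\qquad
B_k=\sqrt{\frac MN}\,A_k,\qquad
S=\sum_{k=1}^M\operatorname{vec}(A_k)\operatorname{vec}(A_k)^\top .
$$
The updating formulas of Welford (1962) give
$$
\Sigma_{-j}=S-\operatorname{vec}(B_j)\operatorname{vec}(B_j)^\top,\qquad
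\xi^{(j)}-\mu_{-j}=\sqrt{\frac{N^2-1}N}\,B_j. \tag{15}
$$
Some $\Sigma_{-j}$ is regular, so $S$ is regular by Lemma 3.1.

Multiplying all samples on the left and right by fixed invertible matrices changes neither regularity nor the distances. We may therefore assume that $\ell_S$ is minimized at $I$. Stationarity then reads $\sum_kA_kA_k^\top=qI$ and $\sum_kA_k^\top A_k=pI$, and so
$$
\sum_j\|B_j\|_F^2=\frac MN\,pq. \tag{16}
$$
Let $\kappa_j$ and $\theta_j$ be the constants of Lemma 3.2 for these matrices $A_k$.

Fix an outlying $j$ and write $K_{-j}=V\otimes U$. Orthogonal changes of the row and column bases preserve the normalization, the norms $\|B_k\|_F$, and the constants $\kappa_k,\theta_k$. So we may take
$$
U=\operatorname{diag}(\exp x_a),\qquad V=\operatorname{diag}(\exp(-y_b)).
$$
Put $c_e=\sum_k(A_k)_e^2$ and $w_e=(B_j)_e^2$. By (15), the numbers $c_e-w_e$ are the diagonal entries of $\Sigma_{-j}$. They are therefore nonnegative, and
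$$
\ell_{\Sigma_{-j}}(V\otimes U)=\sum_e(c_e-w_e)\exp(y_b-x_a)+q\sum_ax_a-p\sum_by_b .
$$
Differentiating in $x_a$ and $y_b$ shows that the array $(c_e-w_e)\exp(y_b-x_a)$ has row sums $q$ and column sums $p$. So does $(c_e)$.

Lemma 3.3 thus applies with $B=B_j$. Here
$$
h=\|B_j\|_F^2,\qquad D_{-j}^2=\frac{N^2-1}N\,h'.
$$
For $\alpha=\operatorname{diag}f(x_a)$ and $\beta=\operatorname{diag}f(y_b)$ we have $B_f=B_j\beta-\alpha B_j$ and $Q(f)=Q(\alpha,\beta)$. So part (a) holds with $\kappa=M\kappa_j/N$. Dividing its conclusion by $h'$ and using $D_{-j}\ge\lambda$ gives
$$
1\le\frac{N^2-1}{N\lambda^2}\|B_j\|_F^2+4000\,\frac MN\,\kappa_j .
$$
Sum over the outlying indices. By (16) and Lemma 3.2, their number is at most
$$
\frac MN\left(\frac{pq\,(N^2-1)}{N\lambda^2}+8000\,n\log n\right).
$$
Dividing by $M$ gives (2). ∎

### Proof of Theorem 2.2

**Part (i).** Theorem 2.1 gives the upper bound. For the lower bound, take $0<\rho<\min\{1,pq/\lambda^2\}$. Let $\xi=0$ with probability $1-\rho$. Otherwise let $\xi$ be uniform on the Frobenius sphere of radius $\sqrt{pq/\rho}>\lambda$. Almost surely, $\mu_N\to0$ and $\Sigma_N\to I$.

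The matrix $I$ is regular, with minimizer $I$. Eventually $\Sigma_N\succeq I/2$, so $\Sigma_N$ is regular and
$$
\ell_{I/2}(K_N)\le\ell_{\Sigma_N}(K_N)\le\operatorname{tr}\Sigma_N.
$$
By Lemma 3.1, the $K_N$ stay in a compact subset of $\mathcal K$. Every limit point minimizes $\ell_I$, so $K_N\to I$. The probability in (2) therefore tends to $\rho$, which can be taken arbitrarily close to $\min\{1,pq/\lambda^2\}$.

**Part (ii), upper bound.** Keep the notation of the previous proof. By Lemma 3.2, at most $24nM/N$ indices have $M\theta_j/N>1/3$. For every other outlying index, Lemma 3.3(b) gives
$$
\lambda^2\le D_{-j}^2\le2^{n-1}N\|B_j\|_F^2.
$$
By (16), there are at most $2^{n-1}Mpq/\lambda^2$ of these. Adding the two counts and dividing by $M$ gives the bound.

**Part (ii), lower bound.** By transposition, assume $p\ge q$. Choose $v_1,\dots,v_p\in\mathbb R^q$ such that any $q$ of them are linearly independent. Let $P_a$ be the matrix with $a$th row $v_a^\top$ and all other rows zero. For $\tau\ge1$, sample as follows.

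- For each $a$, with probability $1/(2N)$, take the *spike* $\tau P_a$.
- With half of the remaining probability, take a matrix of independent standard normal entries (the *first kind*).
- Otherwise take $\sum_ag_aP_a$ with independent standard normal $g_a$ (the *second kind*).

We use the same random choices for all $\tau$.

Let $\Omega$ be the event that the last sample is a spike whose index does not occur among the first $N$ samples, and that those $N$ samples include at least $p+3$ of each kind.

A given index is absent with probability $(1-1/(2N))^N\ge1/2$. Conditionally on this, the first $N$ samples are independent and each kind has probability at least $39/80$. Since $p+3\le N/5$ and $N\ge20$, Hoeffding's inequality bounds the probability that either kind is too rare by
$$
2\exp\big(-2N(23/80)^2\big)<0.1.
$$
Hence
$$
\mathbb P(\Omega)\ge\frac p{2N}\cdot\frac12\cdot0.9\ge\frac{p+q}{10N}.
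$$
By Fatou's lemma, it remains to show that, almost surely on $\Omega$, the matrix $\Sigma_N$ is regular for all $\tau$ and $D_N\to\infty$ as $\tau\to\infty$. Constants below may depend on the random choices, but not on $\tau$ or $K$.

The matrix $(N-1)\Sigma_N$ dominates the centered scatter matrix of any $p+3$ of the first $N$ samples. Choose them of the first kind. Since $p+2>p/q+q/p$, that scatter matrix is almost surely regular, by the result of Derksen and Makam quoted in Section 2. Lemma 3.1 then shows that $\Sigma_N$ is regular.

Let $z=\operatorname{vec}(\xi^{(N+1)}-\mu_N)$ and $S'=\Sigma_N+zz^\top$. Then
$$
D_N^2=\ell_{S'}(K_N)-\ell_{\Sigma_N}(K_N)\ge\inf_{\mathcal K}\ell_{S'}-\min_{\mathcal K}\ell_{\Sigma_N}. \tag{17}
$$
Suppose that $m$ distinct spike indices occur among the first $N$ samples. Take $V=I$, and take $U$ diagonal with entry $\tau^2$ at those indices and $1$ elsewhere. The first $N$ samples are bounded in the resulting norm, so
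$$
\min_{\mathcal K}\ell_{\Sigma_N}\le2qm\log\tau+O(1). \tag{18}
$$

Let $\tau_a=\tau$ for the $m+1$ spike indices occurring among all $N+1$ samples, and $\tau_a=1$ otherwise. Almost surely, differences of samples of the second kind span the same space as $P_1,\dots,P_p$. Hence each $\tau_aP_a$ is a linear combination of differences of samples, with coefficients independent of $\tau$.

Take any $K=V\otimes U\in\mathcal K$ and put $t=\operatorname{tr}(S'K^{-1})$. Every difference of samples has squared $K$-norm $O(t)$. So for some $\gamma>0$ and every $a$,
$$
t\ge\gamma\,\tau_a^2\|P_a\|_K^2=\gamma\,\tau_a^2\,(U^{-1})_{aa}\,v_a^\top V^{-1}v_a. \tag{19}
$$
Hadamard's inequality gives $\prod_a(U^{-1})_{aa}\ge1/\det U$. Applied to each of the $p$ cyclically consecutive $q$-tuples of the $v_a$, it also gives
$$
\prod_a(v_a^\top V^{-1}v_a)^q\ge\gamma'(\det V)^{-p}
$$
for some $\gamma'>0$. Raise (19) to the power $q$ and multiply over $a$. Since $\det K=(\det U)^q(\det V)^p$, we obtain
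$$
t^{pq}\det K\ge\gamma''\,\tau^{2q(m+1)}
$$
for some $\gamma''>0$. The function $t-pq\log t$ is bounded below, so uniformly in $K$,
$$
\ell_{S'}(K)=t+\log\det K\ge2q(m+1)\log\tau-O(1).
$$
Together with (17) and (18), this gives $D_N^2\ge2q\log\tau-O(1)\to\infty$. ∎

## 4 Applications

Let $0<\epsilon<1$, and suppose that the samples are i.i.d. with a density. Choose
$$
\lambda^2=\frac{2pq}\epsilon,\qquad N\ge\frac{16000\,(p+q)\log(p+q)}\epsilon .
$$
Then $\Sigma_N$ is almost surely regular. By Theorem 2.1, the ellipsoid
$$
\mathcal E=\{Z:\|Z-\mu_N\|_{K_N}\le\lambda\}
$$
contains the next sample with probability at least $1-\epsilon$. As in (1), this probability is taken over all $N+1$ samples.

In outlier detection, flagging observations outside $\mathcal E$ gives a false alarm probability of at most $\epsilon$, however wrong the Kronecker model is. The threshold is fixed in advance and no calibration data are needed. For $p=q$ the sample size has order $\sqrt d\,\log d/\epsilon$, whereas (1) requires order $d/\epsilon$.

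In robust optimization, a constraint $\langle X,Z\rangle\le b$ holds for all $Z\in\mathcal E$ exactly when
$$
\langle X,\mu_N\rangle+\lambda\,\|U_N^{1/2}XV_N^{1/2}\|_F\le b .
$$
This is a second-order cone constraint on $X$, described by $O(p^2+q^2)$ numbers. A decision that is computed from the first $N$ samples and satisfies any number of such constraints remains feasible for the next sample with probability at least $1-\epsilon$.

## 5 Conclusions

On the event that it exists and is unique, the empirical Kronecker covariance obeys a distribution-free Chebyshev inequality with the same first term as the unstructured one. The price of estimation is governed by $p+q$, although both the dimension of the data and the number of fitted parameters are at least $pq$.

We have removed the logarithm in (2) only for radii exponentially large in $p+q$, and do not know whether it is needed for smaller radii. A much smaller constant would be required for use at moderate dimensions. Our proof also relies on there being two Kronecker factors, and the case of three or more remains open.

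## References

Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Annals of Probability* 43.

Carlen, E. A. and Maas, J. (2017). Gradient flow and entropy inequalities for quantum Markov semigroups with detailed balance. *Journal of Functional Analysis* 273.

Chen, X. (2007). A new generalization of Chebyshev inequality for random vectors. arXiv:0707.0805.

Choi, M.-D. (1975). Completely positive linear maps on complex matrices. *Linear Algebra and its Applications* 10.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM Journal on Applied Algebra and Geometry* 5. arXiv:2007.10206.

Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Annals of Statistics* 49.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *Journal of Statistical Computation and Simulation* 64.

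Foster, R. M. (1949). The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gurel-Gurevich, O., Nachmias, A. and Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint, cited from memory.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Hoff, P., McCormack, A. and Zhang, A. R. (2023). Core shrinkage covariance estimation for matrix-variate data. *Journal of the Royal Statistical Society B* 85.

Kwok, T. C., Lau, L. C. and Ramachandran, A. (2021). Spectral analysis of matrix scaling and operator scaling. *SIAM Journal on Computing* 50.

Lindblad, G. (1976). On the generators of quantum dynamical semigroups. *Communications in Mathematical Physics* 48.

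Mayrhofer, M., Radojičić, U. and Filzmoser, P. (2025). Robust covariance estimation and explainable outlier detection for matrix-valued data. *Technometrics* 67.

Saw, J. G., Yang, M. C. K. and Mo, T. C. (1984). Chebyshev inequality with estimated mean and variance. *The American Statistician* 38.

Soh, Y. S. and Chandrasekaran, V. (2019). Learning semidefinite regularizers. *Foundations of Computational Mathematics* 19. arXiv:1701.01207.

Stellato, B., Van Parys, B. P. G. and Goulart, P. J. (2017). Multivariate Chebyshev inequality with estimated mean and variance. *The American Statistician* 71. arXiv:1509.08398.

Virta, J. and Matsuda, T. (2026). Asymptotic testing of covariance separability for matrix elliptical data. arXiv:2601.16684.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Welford, B. P. (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics* 4.

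Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing* 60.
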